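\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\E}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hX}{\widehat X}
\newcommand{\hV}{\widehat V}

\begin{document}

\title[CQIV without trimming]{Quantile Regression with Censoring and Endogeneity: Limit Theory without Trimming or Entropy Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chernozhukov, Fern\'andez-Val and Kowalski (2015) proved that the censored quantile instrumental variable (CQIV) estimator is $\sqrt n$-normal at a given quantile. Their theorem requires a compact trimmed support, a fixed cut-off in the selection of observations, and a first stage that lies within $o_P(n^{-1/2})$ of a class with small entropy. For first stages computed without the outcome, we remove all three requirements. We obtain a functional central limit theorem and bootstrap validity, for CQIV and for Powell's estimator with an estimated control variable $V$. We verify the conditions for untrimmed quantile and distribution regression first stages, with unbounded regressors and unbounded transformations such as $\Phi^{-1}(V)$. The growth we allow is sharp. With the regressor $V^{-\alpha}$, $\sqrt n$-normality holds for $\alpha<1/4$. In a simple design, the exact rate is $\sqrt{(\log n)/n}$ at $\alpha=1/4$ and $n^{-(1-\alpha)/(1+2\alpha)}$ for $1/4<\alpha<1/2$.
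\end{abstract}

\maketitle

\section{Introduction}

Many economic outcomes are censored and depend on regressors that agents choose. Chernozhukov, Fern\'andez-Val and Kowalski (2015), henceforth CFK, proposed the CQIV estimator for such data. It first estimates the conditional rank $V$ of the endogenous regressor by quantile regression (QR) or distribution regression (DR). It then runs a quantile regression that controls for a transformation of this rank, using the observations whose conditional quantile is predicted to exceed the censoring point.

The main theorem of CFK gives asymptotic normality under three restrictions. The sample must be trimmed to a compact set, on which the transformation of $V$ has a bounded derivative. The estimated rank function must be uniformly within $o_P(n^{-1/2})$ of a class with small entropy, which CFK verify using three derivatives of the first stage coefficients. Finally, the selected observations must stay a fixed distance above the censoring point. The first restriction separates theory from practice. CFK report that the estimator works well with no trimming, and their own simulations use the regressor $\Phi^{-1}(V)$ and a Gaussian instrument.

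We show that none of the three restrictions is needed. The first stage does not use the outcomes, so conditionally on the covariates the second stage is a quantile regression with a fixed design. The complexity of the first stage then plays no role. What remains is a weighted average of first stage errors, which can be linearized if the errors are linear in probability and uniformly integrable.

The main work is to prove uniform integrability when the extreme observations are kept. For both QR and DR, we show that the error in the log-odds of the estimated rank, capped at one, is of order $n^{-1/2}$ in $L_q$ for every $q<2$. This allows transformations that grow like $V^{-\alpha}$ with $\alpha<1/4$. We then show that the estimator loses the $\sqrt n$ rate at $\alpha=1/4$, although with $V$ known it would keep that rate for all $\alpha<1/2$.

\subsection{Literature review.}
Imbens and Newey (2009) developed the conditional rank as a control variable. Lee (2007) and Blundell and Powell (2007) studied uncensored and censored quantile regression with an additive first stage and trimming. The closest successor of CFK is Chernozhukov, Fern\'andez-Val, Newey, Stouli and Vella (2020). They prove functional limit theorems for a DR second stage and note that QR can be treated similarly, but they keep the fixed trimming and the proof strategy of CFK. Chernozhukov, Fern\'andez-Val, Meier, van Vuuren and Vella (2024) estimate conditional ranks in the tails by restricting the DR coefficients there.

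Among recent papers on censoring, Wang (2026) combines the sequential selection of Chen (2018) with a series in the control variable. That model is more flexible than ours in the second stage. The estimator trims the regressors, with bounds that may diverge, and avoids the QR rank estimator because of its dependence on extreme quantiles. Shukla, Dhar and Shalabh (2026) treat estimators of Powell's type with a least squares first stage and bounded regressors. With exogenous regressors, the use of a vanishing cut-off to match the estimator of Powell (1986) is due to Chernozhukov and Hong (2002).

Untrimmed normal scores are analyzed by Breitung, Mayer and Wied (2024), for least squares with a linear first stage whose error is independent of the covariates. Our growth condition is modeled on those for rank statistics in Chernoff and Savage (1958) and Ruymgaart, Shorack and van Zwet (1972). See also Gutenbrunner, Jure\v ckov\'a, Koenker and Portnoy (1993) for regression rank scores with i.i.d.\ errors.

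This paper adds three results. The first is a limit theorem for CQIV and Powell's estimator, uniform in the quantile index, with no entropy condition, compact support or fixed cut-off. The second is its verification for untrimmed QR and DR first stages, with one derivative of the coefficients for QR and none for DR. The third is the threshold $1/4$, together with the limit laws at and beyond it. The form of the influence function is that of CFK. The first stage influence functions come from Chernozhukov, Fern\'andez-Val and Galichon (2010) and Chernozhukov, Fern\'andez-Val and Melly (2013). Conditioning on the design is a standard device.

\subsection{Plan of the paper.}
Section 2 contains the model and the limit theory, and Section 3 gives an algorithm. Section 4 checks the assumptions in the designs of CFK and shows that the growth condition is sharp. Section 5 concludes. All theorems are proved in the appendix.

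\section{Censored Quantile Instrumental Variable Regression}

\subsection{The Model}
We observe $Y$ and $O=(D,W,Z,C)$, where $D$ is a scalar endogenous regressor, $W$ contains covariates, $Z$ contains instruments, and $C$ is the censoring point. For $u$ in a compact set $\U\subset(0,1)$, the model of CFK is
\begin{gather*}
Y=\max(Y^*,C),\qquad Q_{Y^*}(u\mid O)=X'\beta_0(u),\\
X=x(D,W,V),\qquad V=F_D(D\mid W,Z).
\end{gather*}
The function $x$ is known. The distribution function $F_D(\cdot\mid W,Z)$ is continuous, so $V$ is uniform on $(0,1)$ and independent of $(W,Z)$. The observations are i.i.d., and all dimensions are fixed.

\subsection{Generic Estimation}
Let $\En$ denote the sample average, and let $\rho_u(z)=(u-1(z<0))z$. We treat estimates and bootstrap draws together by attaching a weight $e_i$ to each observation. Given estimates $\hV_i$ from the weighted sample, put $\hX_i=x(D_i,W_i,\hV_i)$. The CQIV estimator is
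\begin{equation}\label{cqiv}
\widehat\beta^e(u)\in\arg\min_\beta\En[e\,\widehat\chi(u)\rho_u(Y-\hX'\beta)],\qquad
\widehat\chi_i(u)=T_i1(\widehat S_i'\widehat\gamma(u)\ge0).
\end{equation}
Any cut-off is absorbed in the vectors $\widehat S_i$ and $\widehat\gamma(u)$. The indicator $T=T(O)$ allows for trimming, but \emph{the leading case is $T\equiv1$}. Uncensored regression corresponds to $C=-\infty$ and $\widehat\chi=T$. Powell's estimator is
\begin{equation}\label{powell}
\widehat\beta^e_p(u)\in\arg\min_{\beta\in\mathcal B}\En[eT\rho_u(Y-\max(\hX'\beta,C))],
\end{equation}
where $\mathcal B$ is compact and contains every $\beta_0(u)$ in its interior. We omit the superscript when $e\equiv1$.

\subsection{Regularity Conditions for Estimation}
Let $F(\cdot\mid O)$ be the conditional distribution function of $Y^*$. The letter $K$ denotes a finite constant.

\begin{condition}[Model]\label{A1}
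The function $\beta_0$ is continuous and $\E[T\|X\|^2]<\infty$. Almost surely on $\{T=1\}$, the derivative $\dot X=\partial_vx(D,W,V)$ exists and, for each $u\in\U$, $F(\cdot\mid O)$ is continuously differentiable near $X'\beta_0(u)$, with
\[
|F(X'\beta_0(u)+t\mid O)-u|\le K|t|\quad\text{for all }t\in\mathbb R.
\]
\end{condition}

We write $f_u=f_u(O)$ for the derivative of $F(\cdot\mid O)$ at $X'\beta_0(u)$.

\begin{condition}[Weights]\label{A2}
Either $e\equiv1$, or the $e_i$ are i.i.d., nonnegative and independent of the data, with mean one, variance one and a finite moment of some order above two.
\end{condition}

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define
\[
\Delta_i=\sqrt n(\hX_i-X_i),\qquad \xi_i=T_i(1+\|X_i\|+\|\hX_i\|)\|\Delta_i\|.
\]

\begin{condition}[Estimator of the control variable]\label{A3}
(a) Each $\hV_i$ is a function of $(O_j,e_j)_{j\le n}$.

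(b) There is a function $\ell$ such that $\E\ell(O,o)=0$ and $\sigma(o)^2:=\E\ell(O,o)^2<\infty$ for almost every $o$, and
\[
T_I\Big\{\sqrt n(\hV_I-V_I)-n^{-1/2}\sum_{j\ne I}e_j\ell(O_j,O_I)\Big\}\to_P0.
\]

(c) $\E[T\|X\|\|\dot X\|\sigma(O)]<\infty$, and $\En[e\,\xi1(\xi>M_n)]\to_P0$ whenever $M_n\to\infty$.
\end{condition}

Part (b) asks for linearity only at a typical observation. Part (c) allows large errors at the extreme observations. No function class is involved.

\begin{condition}[Identification]\label{A4}
Let $\chi_u=T1(S'\gamma_0(u)\ge0)$, where $S$ is a function of $O$ and $\gamma_0$ is continuous. For each $u\in\U$, $P(T=1,\,S'\gamma_0(u)=0)=0$ and $J(u)=\E[\chi_uf_uXX']$ is nonsingular.
\end{condition}

\begin{condition}[Selector]\label{A5}
(a) Each $\widehat S_i$ is a function of $(O_j,e_j)_{j\le n}$, and $\sup_u\En|\widehat\chi(u)-\chi_u|\to_P0$.

(b) For every $M$,
\[
\sup_u\sqrt n\,\En\big[e\,\widehat\chi(u)\|\hX\|\,1\{\hX'\beta_0(u)<C+M\|\hX\|/\sqrt n\}\big]\to_P0.
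\]
\end{condition}

The coefficient $\widehat\gamma(u)$ may depend on the outcomes in any way. Our preferred selector uses a pilot estimator $\widetilde\beta$ and a cut-off $\varsigma_n\to0$:
\begin{equation}\label{vanish}
\begin{gathered}
\widehat\chi_i(u)=T_i1\{\hX_i'\widetilde\beta(u)\ge C_i+\varsigma_n\|\hX_i\|\},\\
\text{where}\quad n^{-1/2}+\sup_u\|\widetilde\beta(u)-\beta_0(u)\|=o_P(\varsigma_n).
\end{gathered}
\end{equation}

\subsection{Main Estimation Results}
Let $\Gn=\sqrt n(\En-\E)$, and define
\[
\varphi_u=\chi_uX\{1(Y^*\le X'\beta_0(u))-u\},\qquad
g_u(o)=\E[\chi_uf_uX\dot X'\beta_0(u)\,\ell(o,O)].
\]

\begin{theorem}[Limit of the CQIV process]\label{T1}
(a) Under Assumptions \ref{A1}--\ref{A5}, uniformly in $u\in\U$,
\begin{equation}\label{rep}
\sqrt n(\widehat\beta^e(u)-\beta_0(u))=-J(u)^{-1}\Gn[e(\varphi_u+g_u)]+o_P(1).
\end{equation}
For $e\equiv1$, this process converges weakly in $\ell^\infty(\U)^{\dim X}$ to a continuous centered Gaussian process $\mathbb Z$ with covariance
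\[
J(u)^{-1}\big\{(u\wedge\tilde u-u\tilde u)\E[\chi_u\chi_{\tilde u}XX']+\E[g_ug_{\tilde u}']\big\}J(\tilde u)^{-1}.
\]

(b) Suppose Assumptions \ref{A1}--\ref{A4} hold with $S'\gamma_0(u)=X'\beta_0(u)-C$. Then the conclusions of (a) hold both for Powell's estimator \eqref{powell} and for CQIV with the selector \eqref{vanish}. In particular, the two estimators differ by $o_P(n^{-1/2})$ uniformly in $u$.
\end{theorem}

\begin{theorem}[Weighted bootstrap]\label{T2}
Suppose the assumptions of either part of Theorem \ref{T1} hold for $e\equiv1$ and for random weights, with the same $\ell$ and $\chi_u$. Then, for the estimators in that part, the law of $\sqrt n(\widehat\beta^e-\widehat\beta)$ given the data converges in probability to the law of $\mathbb Z$ in the bounded Lipschitz metric.
\end{theorem}

\begin{remark}[Fixed cut-offs]\label{R1}
Suppose $(X,C)$ is bounded on $\{T=1\}$, that $S=s(X,C)$ and $\widehat S=s(\hX,C)$ with $s$ continuous, and that $\widehat\gamma$ is uniformly consistent. Suppose also that, for some $\epsilon>0$, $S'\gamma_0(u)\ge-\epsilon$ implies $X'\beta_0(u)\ge C+\epsilon$ on $\{T=1\}$. This is the conservative selector of CFK. Under Assumptions \ref{A1}--\ref{A4} it satisfies Assumption \ref{A5}. Part (a) follows from fact (F3) in Appendix A. For part (b), there is $\eta>0$ such that, with probability tending to one, only observations with $\|\hX-X\|>\eta$ contribute. Their contribution is at most $\eta^{-1}\En[e\,\xi1(\xi>\eta\sqrt n)]\to_P0$.
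\end{remark}

\begin{remark}[Relation to CFK]
We require that the first stage and its influence function do not involve $Y$. The generic conditions of CFK do not say this, but every first stage they consider satisfies it. For such first stages, their Theorems 1 and 2 are the case $\U=\{u\}$ of ours, with their Assumption 4(b) and its bootstrap analogue unused. To see this, take $Y^*=Y$ and multiply their $T$ by $1(X'\beta_0(u)\ge C+\epsilon)$, which leaves the estimator unchanged with probability tending to one. Assumption \ref{A1} follows from their density condition, read conditionally on $O$ as in their proofs. Their uniform linear representation gives Assumption \ref{A3}(b). It also gives $\max_i\xi_i=O_P(1)$ and a bounded $\sigma$, and hence Assumption \ref{A3}(c).
\end{remark}

\subsection{Quantile and distribution regression estimation of the control variable}
In this subsection $T\equiv1$. Write $\bar v=v(1-v)$ and $L(v)=\log(v/(1-v))$, and let $R=r(W,Z)$ be the first stage regressors.

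\begin{condition}[Growth]\label{A6}
The map $v\mapsto x(D,W,v)$ is continuously differentiable on $(0,1)$. There are $p\in(2,4]$ and $\alpha>0$ with $\alpha+1/p<1/2$, and a variable $B=B(D,W)\ge0$, such that
\[
\E\|X\|^p<\infty,\qquad \E B^{1/\alpha}<\infty,\qquad
\bar v\,\|\partial_vx(D,W,v)\|\le B+K\bar v^{-\alpha}\quad\text{for all }v.
\]
\end{condition}

For $X=(1,D,W',\Phi^{-1}(V))'$, this only asks that $(D,W)$ have a moment of order above two. By Young's inequality, polynomials in $\Phi^{-1}(V)$ may be interacted with any variables that have a moment of order above four. For $X=(1,D,V^{-\alpha})'$ with $\E D^4<\infty$, the assumption holds exactly when $\alpha<1/4$.

For both first stages, the key estimate is the following bound, valid for every $q\in(1,2)$:
\begin{equation}\label{key}
\sup_n\E\big[e_I(\sqrt n\,\lambda_I)^q\big]<\infty,\qquad
\lambda_i:=\min\{|L(\hV_i)-L(V_i)|,1\}.
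\end{equation}

\subsubsection{Quantile regression}

\begin{condition}[QR control variable]\label{A7}
$Q_D(v\mid W,Z)=R'\pi_0(v)$ for $v\in(0,1)$, the matrix $\E[RR']$ is finite and nonsingular, and $\pi_0$ has a continuous derivative $\dot\pi_0$. Almost surely,
\[
0<\|\dot\pi_0(v)\|\le K\,R'\dot\pi_0(\tilde v)\quad\text{whenever }|L(v)-L(\tilde v)|\le1.
\]
\end{condition}

The last condition holds, for example, if $D=R'a+(R'b)\eta$, where $R'b$ is bounded below by a positive constant and $\eta$ is an independent normal, logistic, Student, exponential or uniform error. Let $\widehat\pi(v)$ minimize $\En[e\rho_v(D-R'\pi)]$, and set
\begin{equation}\label{vqr}
\hV_i=\frac1n+\int_{1/n}^{1-1/n}1\{R_i'\widehat\pi(v)\le D_i\}\,dv.
\end{equation}
This is the estimator of CFK with their fixed tail cut-off replaced by $1/n$. Below, $(d,r,v)$ denotes the value of $(D,R,V)$ at $O=o$.

\begin{theorem}[Untrimmed QR first stage]\label{T3}
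Under Assumptions \ref{A2}, \ref{A6} and \ref{A7}, the estimator \eqref{vqr} satisfies \eqref{key} and Assumption \ref{A3}, with
\[
\ell(O,o)=\frac{r'H(v)^{-1}R}{r'\dot\pi_0(v)}\{1(V\le v)-v\},\qquad
H(v)=\E\Big[\frac{RR'}{R'\dot\pi_0(v)}\Big].
\]
\end{theorem}

\subsubsection{Distribution regression}
Let $\Lambda$ be the logit or probit link, let $\dot\Lambda$ be its derivative, and put $w=\dot\Lambda^2/\{\Lambda(1-\Lambda)\}$.

\begin{condition}[DR control variable]\label{A8}
$F_D(d\mid W,Z)=\Lambda(R'\pi_0(d))$ for all $d$ in an open interval that contains $D$ almost surely, and $R$ has moments of all orders. The smallest eigenvalue $\mu(d)$ of $H(d)=\E[w(R'\pi_0(d))RR']$ satisfies $\E[\mu(D)^{-s}]<\infty$ for every $s\in(0,1)$.
\end{condition}

The eigenvalue condition holds if, for each $\epsilon>0$, $\mu(d)$ is at least a constant times $\{P(D\le d)P(D>d)\}^{1+\epsilon}$. Let $\widehat\pi(d)$ maximize the weighted likelihood of $1(D\le d)$ given $R$, and set
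\begin{equation}\label{vdr}
\hV_i=\max\big[1/n,\ \min\{\Lambda(R_i'\widehat\pi(D_i)),\,1-1/n\}\big].
\end{equation}
At extreme thresholds a maximizer may not exist. We then use a limit of the fitted probability along a maximizing sequence.

\begin{theorem}[Untrimmed DR first stage]\label{T4}
Under Assumptions \ref{A2}, \ref{A6} and \ref{A8}, the estimator \eqref{vdr} satisfies \eqref{key} and Assumption \ref{A3}. Writing $a=R'\pi_0(d)$,
\[
\ell(O,o)=\dot\Lambda(r'\pi_0(d))\,r'H(d)^{-1}R\;
\frac{\dot\Lambda(a)\{1(D\le d)-\Lambda(a)\}}{\Lambda(a)\{1-\Lambda(a)\}}.
\]
\end{theorem}

Theorems \ref{T1} and \ref{T2} therefore apply to both first stages with no trimming. Unlike the conditions of CFK, Assumptions \ref{A7} and \ref{A8} concern the tails of $D$, because the estimator now uses the observations there.

\section{Computation}

\begin{algorithm}[Untrimmed CQIV and its bootstrap]
0) Compute $\hV_i$ from \eqref{vqr} or \eqref{vdr}. 1) Compute a pilot $\widetilde\beta(u)$ that is $\sqrt n$-consistent uniformly in $u$. 2) Select observations by \eqref{vanish}, with $T\equiv1$ and, for instance, $\varsigma_n=n^{-1/3}$. 3) Run a quantile regression of $Y$ on $\hX$ in the selected sample. 4) For each bootstrap draw, repeat steps 0, 2 and 3 with new weights and the same pilot.
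\end{algorithm}

\begin{remark}[Step 1]
By Theorem \ref{T1}(b), Powell's estimator is a valid pilot, and it needs no model for the probability of censoring. If a conservative selector as in Remark \ref{R1} is available, the trimmed two-step estimator of CFK is also valid, and every step is then a convex program. The trimming and the cut-off of the pilot do not affect the final limit law.
\end{remark}

\section{Illustrations}

\subsection{The Designs of CFK}
In the simulations of CFK, $Z$ is standard normal, $W$ is bounded, positive, nondegenerate and independent of $Z$, and
\[
D=Z+W+(1+cW)\Phi^{-1}(V),\qquad Y^*=D+W+0.9\,\Phi^{-1}(V)+\varepsilon.
\]
Here $c\in\{0,1\}$ and $\varepsilon$ is an independent normal error. We fix the censoring point and the cap on $W$ at their population values. Given that $D$ lies in any interval, $Z$ is unbounded and $V$ has full support. The compactness conditions of CFK therefore fail for every trimming interval.

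In contrast, Assumptions \ref{A1}, \ref{A6} and \ref{A7} hold with $X=(1,D,W,\Phi^{-1}(V))'$. Assumption \ref{A4} holds as required in Theorem \ref{T1}(b), since $(D,\Phi^{-1}(V))$ has a positive density on $\mathbb R^2$ given $W$.

When $c=0$, Assumption \ref{A8} also holds with the probit link and $R=(1,Z,W)'$. Indeed, $w$ is at least a constant times the normal density. Restricting $H(d)$ to $Z\in[d/2,d/2+1]$ then gives $\mu(d)\ge\exp\{-d^2/4-K(1+|d|)\}$, while the density of $D$ is at most $\exp\{-d^2/4+K(1+|d|)\}$.

\subsection{Sharpness of the Growth Condition}
Let $Z\sim\mathrm{Bernoulli}(1/2)$, $V\sim U(0,1)$ and $\varepsilon\sim N(0,1)$ be independent. For $0<\alpha<1/2$, consider the uncensored model
\begin{equation}\label{ex}
D=Z+L(V),\qquad X=(1,D,V^{-\alpha})',\qquad Y=X'\beta_0+\varepsilon,
\end{equation}
where the last entry of $\beta_0$ is one. Take $u=1/2$, $R=(1,Z)'$ and $\widehat\chi\equiv1$. For every such $\alpha$, Assumptions \ref{A1}, \ref{A4}, \ref{A5} and \ref{A7} hold. So does Assumption \ref{A8} with the logit link, since $\mu(d)$ is of order $\exp(-|d|)$. Both \eqref{vqr} and \eqref{vdr} give $\hV_i=\min(j/m,1-1/n)$, where $j$ is the rank of $D_i$ among the $m$ observations with $Z=Z_i$.

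Let $\theta=\E[XX']^{-1}(0,0,1)'$ and $\psi=\Phi-1/2$, and let $\mathbb W$ be a standard Brownian motion.

\begin{theorem}[The threshold $1/4$]\label{T5}
In model \eqref{ex}:

(a) If $\alpha<1/4$, then $\sqrt n(\widehat\beta-\beta_0)$ is asymptotically normal.

(b) If $\alpha=1/4$, then $\sqrt{n/\log n}\,(\widehat\beta-\beta_0)\to_dN(0,\theta\theta'/6)$.

(c) If $1/4<\alpha<1/2$, then
\[
n^{(1-\alpha)/(1+2\alpha)}(\widehat\beta-\beta_0)\to_d
\sqrt{2\pi}\;2^{-3\alpha/(1+2\alpha)}(\Xi_0+\Xi_1)\,\theta,
\]
where $\Xi_0$ and $\Xi_1$ are independent copies of the nondegenerate variable
\[
\Xi=\int_0^\infty t^{-\alpha}\,\psi\big(\alpha t^{-\alpha}\mathbb W(1/t)\big)\,dt.
\]
\end{theorem}

Since $\mathrm{Cov}(D,V^{-\alpha})\ne0$, the second entry of $\theta$ is nonzero, so the slower rate affects the coefficient of $D$. At $\alpha=1/4$ we have $\E\|X\|^p<\infty$ for all $p<4$. Hence the constant $1/2$ in Assumption \ref{A6} cannot be increased. Theorem \ref{T5} concerns the untrimmed estimator, and is not a lower bound for all estimators.

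\section{Conclusion}
Normal and bootstrap inference for CQIV remain valid, uniformly over quantiles, without trimming, a fixed cut-off or an entropy condition. What limits the untrimmed estimator is the growth of the transformation of the control variable. Polynomials in $\Phi^{-1}(V)$ are within the limit, whereas $V^{-1/4}$ is not. Our results do not cover specifications whose dimension grows with the sample size.

\appendix

\section{Notation}

When $T=0$ we set $X$, $\hX$, $\dot X$ and $f_u$ to zero, which changes no estimator. The constant in $\lesssim$ depends only on the model and on exponents that have been fixed. Minimizers are measurable selections, and outer probability is used where needed. Note that $\E e^2\le2$ and $\max_ie_i=o_P(\sqrt n)$.

An array $a=(a_{ni})$ is \emph{null} if $a_{nI}\to_P0$, or equivalently if $\En[|a|\wedge1]\to_P0$. It is \emph{uniformly integrable} (UI) if $\En[e|a|1(|a|>M_n)]\to_P0$ whenever $M_n\to\infty$. The UI property is preserved by sums and domination, and it implies $\En[e|a|]=O_P(1)$. It holds if $\En[e|a|]\to_P0$, or if $\sup_n\E[e_I|a_{nI}|1(|a_{nI}|>M)]\to0$ as $M\to\infty$. We use five facts.

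\smallskip
(F1) \emph{If $a$ is UI and $h(\vartheta)$ are uniformly bounded arrays with $\sup_\vartheta\En|h(\vartheta)|\to_P0$, then $\sup_\vartheta\En[e|a\,h(\vartheta)|]\to_P0$.} By Cauchy--Schwarz, $\sup_\vartheta\En[e|h(\vartheta)|]\to_P0$. Now split at $|a|=M_n$, with $M_n\to\infty$ slowly. Since $|a|\le(1+|a|)(|a|\wedge1)$, it follows that $\En[e|a|]\to_P0$ for a null UI array.

\smallskip
(F2) \emph{Let $h_\vartheta$ be indexed by a compact set, have an integrable envelope, and be almost surely continuous at each fixed $\vartheta$. Then $\E h_\vartheta$ is continuous and $\sup_\vartheta\|\En h_\vartheta-\E h_\vartheta\|\to_P0$.} This is Lemma 2.4 of Newey and McFadden (1994).

\smallskip
(F3) \emph{Let $G_u$ be $S'\gamma_0(u)$ or $Y^*-X'\beta_0(u)$. If $t$ is a null array, then $\sup_u\En[T1(|G_u|\le t)]\to_P0$.} The average is at most $\En1(t>\eta)+\En[T(2-|G_u|/\eta)_+]$. Apply (F2) to the last term. Its mean decreases to zero as $\eta\downarrow0$, uniformly in $u$ by Dini's theorem.

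\smallskip
(F4) \emph{Let $A_1,\dots,A_n$ be independent. Let $\mathcal H$ have envelope $\bar h$ and $L_2(Q)$ covering numbers at radius $\epsilon\|\bar h\|_{Q,2}$ that are polynomial in $1/\epsilon$, uniformly in $Q$. Then}
\[
\E\sup_{h\in\mathcal H}\Big|n^{-1/2}\sum_i\{h(A_i)-\E h(A_i)\}\Big|
\lesssim\E\Big[\big(\sup_h\En h^2\cdot\En\bar h^2\big)^{1/4}\Big].
\]
This follows from symmetrization and the entropy bound for Rademacher sums (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8), because the entropy integral over $(0,\delta)$ is $O(\sqrt\delta)$.

\smallskip
(F5) \emph{Let $Q_n(u,b)$ be convex in $b$ and equal to $b'Z_n(u)+b'J(u)b/2+o_P(1)$, uniformly in $u$ and bounded $b$. Suppose $\sup_u\|Z_n(u)\|=O_P(1)$ and the eigenvalues of $J(u)$ are bounded below by a positive constant. Then all minimizers equal $-J(u)^{-1}Z_n(u)+o_P(1)$, uniformly in $u$.} To see this, compare the value at $-J(u)^{-1}Z_n(u)$ with the values on a small sphere around it (Hjort and Pollard, 1993; Kato, 2009).

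\section{Proof of Theorems 1 and 2}

Let $\zeta_i=n^{-1/2}\sum_{j\ne i}e_j\ell(O_j,O_i)$. Then
\begin{equation}\label{zeta}
\E[\zeta_i^2\mid O_i,e_i]\le2\sigma(O_i)^2,
\end{equation}
so $\zeta_I=O_P(1)$. The law of $O_I$ does not depend on $n$. Assumption \ref{A3}(b) and the differentiability of $x$ therefore show that $\Delta-\dot X\zeta$ and $\hX-X$ are null. Also $\|\hX-X\|^2\le\xi/\sqrt n$, so $\|\hX\|^2$ is UI.

Fix a sequence $\delta_n\to0$ and vectors $\widehat S_i$ that are functions of $(O_j,e_j)_{j\le n}$. Put $\chi_i[\gamma]=T_i1(\widehat S_i'\gamma\ge0)$, and define
\begin{align*}
\Psi_n(u,\beta,\gamma)&=\sqrt n\,\En\big[e\,\chi[\gamma]\hX\{1(Y^*\le\hX'\beta)-u\}\big],\\
\Theta_n&=\{(u,\beta,\gamma):u\in\U,\ \|\beta-\beta_0(u)\|\le\delta_n,\ \En|\chi[\gamma]-\chi_u|\le\delta_n\}.
\end{align*}
Whenever $\|\beta-\beta_0(u)\|\le\delta_n$,
\begin{equation}\label{ti}
|\hX_i'\beta-X_i'\beta_0(u)|\le t_i:=\delta_n\|\hX_i\|+\sup_u\|\beta_0(u)\|\,\|\hX_i-X_i\|,
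\end{equation}
and the array $t$ is null.

\subsection{Proof of Theorem 1}
\emph{Step 1: the score.} Let $Z_n(u)=\Gn[e(\varphi_u+g_u)]$. Lemmas \ref{L1}--\ref{L3} below use only Assumptions \ref{A1}--\ref{A4}. With $b=\sqrt n(\beta-\beta_0(u))$, they give
\begin{equation}\label{master}
\Psi_n(u,\beta,\gamma)=Z_n(u)+J(u)b+o_P(1+\|b\|)\quad\text{uniformly on }\Theta_n.
\end{equation}
The class $\{e\varphi_u\}$ is of VC type, has a square integrable envelope, and is $L_2$-continuous in $u$. Together with Lemma \ref{L3}, this shows that $Z_n$ is asymptotically equicontinuous and has a continuous Gaussian limit. The covariance formula follows from $\E[\varphi_u\mid O]=0$. By (F2), $J$ is continuous, so its eigenvalues are bounded away from zero. It remains to prove \eqref{rep}.

\emph{Step 2: part (a).} Let $Q_n(u,b)$ be $n$ times the change in the objective \eqref{cqiv} from $\beta_0(u)$ to $\beta_0(u)+b/\sqrt n$. With $\beta^{(s)}=\beta_0(u)+sb/\sqrt n$,
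\[
Q_n(u,b)=\int_0^1b'\sqrt n\,\En\big[e\,\widehat\chi(u)\hX\{1(Y\le\hX'\beta^{(s)})-u\}\big]\,ds.
\]
If $\hX'\beta^{(s)}\ge C$, the indicator is unchanged when $Y$ is replaced by $Y^*$. For $\|b\|\le M$, the other observations contribute $o_P(1)$ by Assumption \ref{A5}(b). If $\delta_n\to0$ slowly enough, Assumption \ref{A5}(a) places all the points $(u,\beta^{(s)},\widehat\gamma(u))$ in $\Theta_n$ with probability tending to one. Then \eqref{master} and (F5) give \eqref{rep}.

\emph{Step 3: the vanishing cut-off.} The selector \eqref{vanish} has the form in \eqref{cqiv}, with $\widehat S=(\hX',C,\|\hX\|)'$. Take $\delta_n=2\varsigma_n$ in the definition of $t_i$. With probability tending to one, $\widehat\chi_i(u)\ne\chi_{ui}$ implies $|X_i'\beta_0(u)-C_i|\le t_i$. So (F3) gives Assumption \ref{A5}(a). Every selected observation satisfies
\[
\hX_i'\beta_0(u)-C_i\ge(\varsigma_n-\|\widetilde\beta(u)-\beta_0(u)\|)\|\hX_i\|.
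\]
Hence the supremum in Assumption \ref{A5}(b) is zero with probability tending to one, and part (a) applies.

\emph{Step 4: consistency of Powell's estimator.} Center the objective \eqref{powell} at $\beta_0(u)$. Replacing $\hX$ by $X$ changes it by at most a constant times $\En[e\|\hX-X\|]=o_P(1)$. By (F2), it converges uniformly on $\U\times\mathcal B$ to the continuous function
\[
\E\Big[T\int_{\max(X'\beta_0(u),C)}^{\max(X'\beta,C)}\{F(y\mid O)-u\}\,dy\Big].
\]
The integral is nonnegative. It is positive on the event that $T=1$, $X'\beta_0(u)>C$, $f_u>0$ and $X'\beta\ne X'\beta_0(u)$. By Assumption \ref{A4}, this event has positive probability when $\beta\ne\beta_0(u)$. Compactness now gives $\sup_u\|\widehat\beta_p^e(u)-\beta_0(u)\|\to_P0$.

\emph{Step 5: representation of Powell's estimator.} Choose $\delta_n\to0$ such that $\sqrt n\delta_n\to\infty$ and the last supremum is below $\delta_n$ with probability tending to one. Take $\widehat S=(\hX',C)'$ and $\gamma(\beta)=(\beta',-1)'$. By \eqref{ti} and (F3), $\En|\chi[\gamma(\beta)]-\chi_u|\to_P0$ uniformly over $\|\beta-\beta_0(u)\|\le\delta_n$. So \eqref{master}, used with a slower sequence, applies at all these points.

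Define $Q_n$ as in Step 2, now for the objective \eqref{powell}. Uniformly in $u$ and $\|b\|\le\sqrt n\delta_n$,
\begin{align*}
Q_n(u,b)&=\int_0^1b'\Psi_n(u,\beta^{(s)},\gamma(\beta^{(s)}))\,ds\\
&=b'Z_n(u)+b'J(u)b/2+o_P(\|b\|+\|b\|^2).
\end{align*}
Let $\widehat b=\sqrt n(\widehat\beta_p^e(u)-\beta_0(u))$ and $b^*=-J(u)^{-1}Z_n(u)$. The inequality $Q_n(u,\widehat b)\le0$ gives $\widehat b=O_P(1)$. Then $Q_n(u,\widehat b)\le Q_n(u,b^*)$ gives $(\widehat b-b^*)'J(u)(\widehat b-b^*)=o_P(1)$. Both statements are uniform in $u$. \qed

\subsection{Proof of Theorem 2}
We follow Ma and Kosorok (2005) and CFK. Subtracting the two versions of \eqref{rep} gives
\[
\sqrt n(\widehat\beta^e(u)-\widehat\beta(u))=-J(u)^{-1}\Gn[(e-1)(\varphi_u+g_u)]+o_P(1).
\]
By Markov's inequality, the remainder is also negligible given the data, in probability. The class $\{\varphi_u+g_u\}$ is Donsker by Step 1 above. For a Donsker class and centered multipliers with unit variance and a moment of order above two, the multiplier process has the same limit as the empirical process, conditionally in probability (van der Vaart and Wellner, 1996, Theorem 2.9.6). \qed

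\subsection{Lemma on Stochastic Equicontinuity}

\begin{lemma}\label{L1}
Uniformly on $\Theta_n$,
\[
\sqrt n\,\En\big[e\,\chi[\gamma]\hX\{1(Y^*\le\hX'\beta)-F(\hX'\beta\mid O)\}\big]=\Gn[e\varphi_u]+o_P(1).
\]
\end{lemma}

\begin{proof}
Condition on $(O_j,e_j)_{j\le n}$. Then $\hX_i$, $\widehat S_i$ and $\Theta_n$ are fixed, and the $Y_i^*$ are independent with distribution functions $F(\cdot\mid O_i)$. The difference to be bounded is the centered process in (F4) for the coordinates of
\[
h=e\,\chi[\gamma]\hX1(Y^*\le\hX'\beta)-e\,\chi_uX1(Y^*\le X'\beta_0(u)).
\]
View $h$ as a function of the finite dimensional vector $(e,T,Y^*,\hX,\widehat S,X,S)$. Each term is a fixed function times the indicator of an intersection of two half-spaces. The covering condition in (F4) therefore holds with constants that depend only on the dimensions. The envelope is $\bar h=e(\|\hX\|+\|X\|)$.

We have $\En[e^2\|\hX-X\|^2]\le n^{-1/2}\max_ie_i\,\En[e\xi]=o_P(1)$, so $\En\bar h^2=O_P(1)$. By \eqref{ti},
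\[
\En\|h\|^2\lesssim o_P(1)+\En\Big[e^2\|X\|^2\big\{|\chi[\gamma]-\chi_u|+T1(|Y^*-X'\beta_0(u)|\le t)\big\}\Big].
\]
The array $e\|X\|^2$ is UI, so (F1) and (F3) give $\sup_{\Theta_n}\En\|h\|^2\to_P0$. This supremum is at most $\En\bar h^2$, which is fixed under the conditioning and bounded in probability. Hence the conditional expectation on the right of (F4) tends to zero in probability.
\end{proof}

\subsection{Lemmas on Local Expansion}
Let $k_u=\chi_uf_uX\dot X'\beta_0(u)$ and $\bar k=\|X\|\|\dot X\|$.

\begin{lemma}\label{L2}
Uniformly on $\Theta_n$, with $b=\sqrt n(\beta-\beta_0(u))$,
\[
\sqrt n\,\En\big[e\,\chi[\gamma]\hX\{F(\hX'\beta\mid O)-u\}\big]=J(u)b+\En[ek_u\zeta]+o_P(1+\|b\|).
\]
\end{lemma}

\begin{proof}
Let
\[
\omega(\eta,O)=T\sup_u\sup_{0<|z|\le\eta}|F(X'\beta_0(u)+z\mid O)-u-f_uz|/|z|.
\]
By Assumption \ref{A1} and the compactness of $\U$, $\omega\le2K$ and $\omega(\eta,O)\downarrow0$ almost surely as $\eta\downarrow0$. So $\omega(t_i,O_i)$ is a bounded null array. The left side of the claim equals
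\[
\En\big[e\,\chi[\gamma](f_u+r)\hX\{\hX'b+\Delta'\beta_0(u)\}\big],\qquad |r_i|\le\omega(t_i,O_i).
\]
The arrays $\|\hX\|^2$ and $\|\hX\|\|\Delta\|$ are UI. By (F1), replacing $\chi[\gamma](f_u+r)$ by $\chi_uf_u$ costs $o_P(1+\|b\|)$. We may then replace $\hX$ by $X$, because
\[
\|\hX\hX'-XX'\|\le\xi/\sqrt n,\qquad
\|\hX-X\|\|\Delta\|\le\xi\,(\|\hX-X\|\wedge1).
\]
By (F2), $\En[e\chi_uf_uXX']\to_PJ(u)$ uniformly.

It remains to replace $\Delta$ by $\dot X\zeta$. By \eqref{zeta}, Assumption \ref{A3}(c) and dominated convergence,
\begin{equation}\label{ui}
\sup_n\E[e_1\bar k_1|\zeta_1|1(\bar k_1|\zeta_1|>M)]\le2\,\E\min\{\bar k\sigma,(\bar k\sigma)^2/M\}\to0
\end{equation}
as $M\to\infty$. Thus $\bar k\zeta$ is UI. The array $\|X\|\|\Delta-\dot X\zeta\|$ is therefore null and UI, and (F1) completes the proof.
\end{proof}

\begin{lemma}\label{L3}
The process $u\mapsto\Gn[eg_u]$ has finite variances and is asymptotically equicontinuous. Moreover, $\sup_u\|\En[ek_u\zeta]-\Gn[eg_u]\|\to_P0$.
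\end{lemma}

\begin{proof}
For a function $k$ of $O$ with $\E[\|k\|\sigma]<\infty$, put $g^k(o)=\E[k(O)\ell(o,O)]$. This function has mean zero, and its $L_2$ norm is at most $\E[\|k\|\sigma]$ by Minkowski's integral inequality. We have
\[
\En[ek\zeta]-\frac{n-1}n\Gn[eg^k]=n^{-3/2}\sum_{i\ne j}e_j\{e_ik(O_i)\ell(O_j,O_i)-g^k(O_j)\}.
\]
Each summand has mean zero given either one of its two observations. If $\|k\|\sigma$ is bounded, the summands are square integrable, and the right side has variance $O(1/n)$. In general, remove $k1(\|k\|\sigma>M)$ from $k$. Its contribution to each term on the left has expected norm at most $2\E[\|k\|\sigma1(\|k\|\sigma>M)]$, which is small for large $M$. This proves the approximation for each fixed $u$.

It now suffices to show that both processes are asymptotically equicontinuous. The function $k_u/\bar k$, with $0/0=0$, is bounded and almost surely continuous at each $u$. By (F2), for any $\eta_n\to0$,
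\[
\sup_{|u-\tilde u|\le\eta_n}(\En+\E)\big[\|k_u-k_{\tilde u}\|/\bar k\big]\to_P0.
\]
Since $\bar k\zeta$ is UI, (F1) gives the equicontinuity of $\En[ek_u\zeta]$.

Next, $\Gn[eg_u]=\int k_u(o)z_n(o)\,dP(o)$, where $z_n(o)=n^{-1/2}\sum_je_j\ell(O_j,o)$. Up to a constant, its increments are at most
\[
M\,\E[\|k_u-k_{\tilde u}\|/\bar k]+\int\bar k|z_n|1(\bar k|z_n|>M)\,dP.
\]
The last term does not depend on $u$ or $\tilde u$, and its expectation obeys the bound in \eqref{ui}.
\end{proof}

\section{Proof of Theorem 3}

By Lemma \ref{L4} below, it is enough to prove \eqref{key}, Assumption \ref{A3}(b), and $\sigma(O)/\bar V\in L_q$ for $q\in(1,2)$. Our bounds hold for every choice of minimizer and are the same for all observations, so we take $I=1$. Let $P_1$ and $\E_1$ denote probability and expectation given $(O_1,e_1)$, and let $\varrho=1+\|R_1\|$.

\emph{Step 1: a tail bound at each level.} Fix $v\in[1/n,1-1/n]$ and let $s=\|\dot\pi_0(v)\|$. We show that
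\begin{equation}\label{qrtail}
P_1(\|\widehat\pi(v)-\pi_0(v)\|\ge st)\lesssim\frac{(1+e_1)\bar v}{nt^2}
\quad\text{for }0<t\le\bar v/\varrho.
\end{equation}
If $|\tilde v-v|\le\bar v/2$, then $|L(\tilde v)-L(v)|\le1$. Assumption \ref{A7} then gives $R'\dot\pi_0(\tilde v)\ge s/K$. Applied at one fixed value of $R$, with the two levels exchanged, it also gives $\|\dot\pi_0(\tilde v)\|\lesssim s$. So $\varepsilon_i=R_i'(\pi_0(V_i)-\pi_0(v))/s$ has the sign of $V_i-v$, and
\begin{equation}\label{eps}
\begin{gathered}
|\varepsilon_i|\gtrsim\min(|V_i-v|,\bar v),\\
|\varepsilon_i|\lesssim\|R_i\||V_i-v|\quad\text{if }|V_i-v|\le\bar v/2.
\end{gathered}
\end{equation}

Take small balls $\mathcal R_k$ around $\dim R$ linearly independent support points of $R$. There is $c_0>0$ such that, for each $h$, some $k$ and some sign satisfy $\pm r'h\ge2c_0\|h\|$ for all $r\in\mathcal R_k$. Define
\[
N_{k,\pm}=\sum_{i\ge2}e_i1(R_i\in\mathcal R_k,\ 0<\pm\varepsilon_i<c_0t),\qquad
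\Sigma=\sum_{i\ge2}e_iR_i\{v-1(V_i\le v)\}.
\]
The identity of Knight (1998) states that
\[
\rho_v(\varepsilon-a)-\rho_v(\varepsilon)=-a\{v-1(\varepsilon\le0)\}+\int_0^a\{1(\varepsilon\le z)-1(\varepsilon\le0)\}\,dz.
\]
The integral is nonnegative, and it is at least $c_0t$ if $\pm a\ge2c_0t$ and $0<\pm\varepsilon<c_0t$. Hence, for all $h$ with $\|h\|=t$,
\[
\sum_ie_i\{\rho_v(\varepsilon_i-R_i'h)-\rho_v(\varepsilon_i)\}
\ge t\Big\{c_0\min_{k,\pm}N_{k,\pm}-\|\Sigma\|-e_1\varrho\Big\}.
\]
If the right side is positive, convexity gives $\|\widehat\pi(v)-\pi_0(v)\|<st$.

By \eqref{eps} and the independence of $V$ and $R$, $\E N_{k,\pm}\gtrsim nt$. The variance of $N_{k,\pm}$ is at most twice its mean. So it falls below half its mean with probability $\lesssim1/(nt)\le\bar v/(nt^2)$. For any fixed $c>0$, $P(\|\Sigma\|\ge cnt)\lesssim\bar v/(nt^2)$, because $\E\|\Sigma\|^2\lesssim n\bar v$. Finally, $1(e_1\varrho\ge cnt)\le e_1\varrho/(cnt)\le e_1\bar v/(cnt^2)$. These three bounds prove \eqref{qrtail}.

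\emph{Step 2: proof of \eqref{key}.} Let $\mathcal E$ be the set of $v\in[1/n,1-1/n]$ at which $1(R_1'\widehat\pi(v)\le D_1)\ne1(v\le V_1)$, and let $|\mathcal E|$ be its Lebesgue measure. If $v\in\mathcal E$, then $\varrho\|\widehat\pi(v)-\pi_0(v)\|\ge s|\varepsilon_1|$. Apply \eqref{qrtail} with $t$ a small multiple of $\min(|v-V_1|,\bar v)/\varrho$. With $G=(1+e_1)\varrho^2$, we get
\begin{equation}\label{mismatch}
P_1(v\in\mathcal E)\lesssim\frac Gn\Big\{\frac{\bar v}{(v-V_1)^2}+\frac1{\bar v}\Big\}
\lesssim\frac Gn\Big\{\frac{\bar V_1}{(v-V_1)^2}+\frac1{\bar v}\Big\}.
\end{equation}
The second inequality holds because $\bar v\le2\max(\bar V_1,|v-V_1|)$.

The event $V_1\notin[1/n,1-1/n]$ contributes at most $2n^{q/2-1}$ to \eqref{key}. Off this event, $|\hV_1-V_1|\le|\mathcal E|$, so $\lambda_1\le2\min(|\mathcal E|/\bar V_1,1)$. At least half of $\mathcal E$ lies at distance $|\mathcal E|/4$ or more from $V_1$. Therefore
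\[
\lambda_1^q\lesssim\bar V_1^{-q}\int_{\mathcal E}\min(|v-V_1|,\bar V_1)^{q-1}\,dv.
\]
By Fubini's theorem and \eqref{mismatch},
\begin{align*}
\E_1\lambda_1^q&\lesssim\bar V_1^{-q}\int_0^\infty z^{q-1}\min\Big(1,\frac{G\bar V_1}{nz^2}\Big)dz+\frac{G\log n}{n\bar V_1}\\
&\lesssim\Big(\frac G{n\bar V_1}\Big)^{q/2}+\frac{G\log n}{n\bar V_1}.
\end{align*}
Since $\lambda_1\le1$, the last term may be replaced by its $\tau$th power, for any $\tau\in(q/2,1)$. The variables $e_1$, $R_1$ and $V_1$ are independent, so $\E[e_1(G/\bar V_1)^\tau]<\infty$. This proves \eqref{key}.

\emph{Step 3: linearity.} The proof of Theorem \ref{T1}(a) applies to the uncensored regression of $D$ on the known regressors $R$. Take $(W,Z)$ in place of $O$, and set $\Delta=0$ and $\ell=0$. The density conditions hold on each compact subinterval of $(0,1)$, because $R'\dot\pi_0$ is continuous and bounded below by a positive constant on such intervals. Uniformly there,
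\[
\sqrt n(\widehat\pi(v)-\pi_0(v))=\Pi_n(v)+o_P(1),\qquad
\Pi_n(v)=H(v)^{-1}\Gn[eR\{v-1(V\le v)\}],
\]
and $\Pi_n$ is asymptotically equicontinuous. Since $V_1$ lies in such an interval with probability arbitrarily close to one, we have, uniformly in $|z|\le M$,
\[
\sqrt n\{R_1'\widehat\pi(V_1+z/\sqrt n)-D_1\}=R_1'\dot\pi_0(V_1)(z-z_n^*)+o_P(1).
\]
Here $z_n^*=-R_1'\Pi_n(V_1)/R_1'\dot\pi_0(V_1)=\zeta_1+o_P(1)$, which is $O_P(1)$.

For $V_1\in[1/n,1-1/n]$,
\[
\sqrt n(\hV_1-V_1)=\sqrt n\int_{1/n}^{1-1/n}\{1(R_1'\widehat\pi(v)\le D_1)-1(v\le V_1)\}\,dv.
\]
On the event $|z_n^*|<M$, the range $|v-V_1|\le M/\sqrt n$ contributes $z_n^*+o_P(1)$. By \eqref{mismatch}, the remaining range has conditional mean absolute value $\lesssim G(1/M+n^{-1/2}\log n)$. Letting $n\to\infty$ and then $M\to\infty$ gives Assumption \ref{A3}(b).

Finally, $H(v)\succeq\E[RR'/\|R\|]/\|\dot\pi_0(v)\|$, so $\|H(v)^{-1}\|\lesssim r'\dot\pi_0(v)$. It follows that $\sigma(O)/\bar V\lesssim\|R\|\bar V^{-1/2}$, which is in $L_q$ for $q<2$. \qed

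\begin{lemma}[From log-odds to regressors]\label{L4}
Suppose Assumption \ref{A6} holds and $\hV_i\in[1/n,1-1/n]$. If \eqref{key} holds and $\sigma(O)/\bar V\in L_q$ for every $q\in(1,2)$, then Assumption \ref{A3}(c) holds.
\end{lemma}

\begin{proof}
We drop the index $I$ and take expectations under the probability measure $e_I\,dP$, which leaves the law of $O_I$ unchanged. Choose $a>\alpha$ with $\kappa:=a+1/p<1/2$. Then $a<1/4\le1/p$. Choose $q<2$ with $\kappa+1/q<1$ and $q>1+2\kappa$. Define
\[
B^*=(1+B+\bar V^{-\alpha})(1+|L(V)|)\in L_{1/a},\qquad N=\|X\|+B^*\in L_p.
\]
H\"older's inequality gives $\E[\|X\|\|\dot X\|\sigma]\lesssim\E[NB^*\sigma/\bar V]<\infty$.

Next, $\|\hX-X\|\le|\int_V^{\hV}(B+K\bar v^{-\alpha})\,dL(v)|$. If $\lambda<1$, then $\bar v\ge\bar V/3$ on the range of integration, since $|d\log\bar v/dL|\le1$. In that case $\|\hX-X\|\lesssim B^*\lambda$. If $\lambda=1$, then
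\[
\|\hX-X\|\lesssim B(\log n+|L(V)|)+\bar V^{-\alpha}+n^\alpha\lesssim(B^*+n^a)\log n.
\]
Consequently
\[
\xi\lesssim NB^*\sqrt n\lambda+\sqrt n(\log n)^2(N+n^{1/p})(B^*+n^a)1(\lambda=1).
\]
The first term is bounded in $L_r$, where $1/r=\kappa+1/q<1$, so it is UI. By \eqref{key}, the event $\lambda=1$ has probability $\epsilon_n\lesssim n^{-q/2}$. By H\"older's inequality, the second term has mean
\[
\lesssim\sqrt n(\log n)^2(1+n\epsilon_n)^\kappa\epsilon_n^{1-\kappa}
\lesssim n^{1/2+\kappa-q/2}(\log n)^2\to0.\qedhere
\]
\end{proof}

\section{Proof of Theorem 4}

We check the same three properties as in Appendix C. Let $l=-\log\Lambda$, with derivatives $\dot l$ and $\ddot l$. For both links,
\begin{equation}\label{link}
\begin{gathered}
0<\ddot l\le1,\qquad w(a)\lesssim\exp(-|a|),\qquad
\tfrac{d}{da}L(\Lambda(a))=|\dot l(a)|+|\dot l(-a)|\lesssim1+|a|,\\
\ddot l(a+z)\gtrsim\ddot l(a)\quad\text{for }|z|\le1/(1+|a|).
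\end{gathered}
\end{equation}
For the logit, these follow from $\ddot l=w=\dot\Lambda$. For the probit, they follow from the usual bounds on Mills' ratio, which give $\ddot l(a)\asymp(1+a_+)\exp(-a_+^2/2)$. We use the last property in \eqref{link} as in the analysis of logistic regression by Bach (2010).

Condition on $(O_1,e_1)$ and put $d=D_1$, $H=H(d)$ and $\mu=\min(1,\mu(d))$. Let $a_i=R_i'\pi_0(d)$, $s_i=2\cdot1(D_i\le d)-1$, and $\varrho=(1+|a_1|)(1+\|R_1\|)$. Since $a_1=\Lambda^{-1}(V_1)$, the variable $\varrho$ has moments of all orders. The vector $\widehat h=\widehat\pi(d)-\pi_0(d)$ minimizes the convex function
\[
\mathcal L(h)=\sum_ie_i\{l(s_i(a_i+R_i'h))-l(s_ia_i)\}.
\]
For $i\ge2$, the score $s_i\dot l(s_ia_i)R_i$ has mean zero and variance $H$, and $\E_1[\ddot l(s_ia_i)R_iR_i']=H$. Let $\Sigma=\sum_{i\ge2}e_is_i\dot l(s_ia_i)R_i$.

\emph{Step 1: the Hessian.} Given $q\in(1,2)$, fix $\epsilon>0$ with $(1+4\epsilon)q<2$. Let $\kappa=K\mu^{-\epsilon}$ with $K\ge1$, and let $\iota_i=1(\|R_i\|\le\kappa,\ |a_i|\le\kappa)$. By \eqref{link} and the moments of $R$,
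\[
\E_1[w(a_2)\|R_2\|^2(1-\iota_2)]\lesssim\kappa^{-1/\epsilon}.
\]
For a large constant $K$, the left side is at most $\mu/2$. So the matrix
\[
\widetilde H=\frac1{n-1}\sum_{i\ge2}e_i\iota_i\ddot l(s_ia_i)R_iR_i'
\]
has conditional mean at least $H/2$. We have $\iota_iR_i'H^{-1}R_i\le\kappa^2/\mu$ and $\ddot l\le1$. Hence the variances of the entries of $H^{-1/2}\widetilde HH^{-1/2}$ sum to at most $2\kappa^2\dim(R)/\{(n-1)\mu\}$. Thus $\widetilde H\succeq H/4$, except with conditional probability $\lesssim\kappa^2/(n\mu)$.

\emph{Step 2: proof of \eqref{key}.} Let $0<t\le\sqrt\mu/(2\kappa^2)$ and $\|H^{1/2}h\|=t$. If $\iota_i=1$, then $|R_i'h|\le1/(2\kappa)\le1/(1+|a_i|)$. Use Taylor's formula and \eqref{link} for those terms with $i\ge2$, and convexity for all others. On the event $\widetilde H\succeq H/4$, we obtain constants $c,c'>0$ with
\[
\mathcal L(h)\ge cnt^2-t\|H^{-1/2}\Sigma\|-c'e_1\varrho t/\sqrt\mu.
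\]
If the right side is positive, minimizers exist and all satisfy $\|H^{1/2}\widehat h\|<t$. Since $\E_1\|H^{-1/2}\Sigma\|^2\lesssim n$, this conclusion fails with conditional probability
\[
\lesssim\frac{\kappa^2}{n\mu}+\frac1{nt^2}+\frac{e_1\varrho}{nt\sqrt\mu}
\lesssim\frac{(1+e_1)\varrho}{nt^2}.
\]

For $y\in(0,1]$, take $t$ to be a small multiple of $y\sqrt\mu/(\kappa^2\varrho)$. By \eqref{link}, $\|H^{1/2}\widehat h\|<t$ then implies $|L(\Lambda(a_1+R_1'\widehat h))-L(V_1)|<y$. As in Appendix C, we may assume that $V_1\in[1/n,1-1/n]$. The truncation in \eqref{vdr} can then only reduce this error. Therefore
\[
P_1(\lambda_1\ge y)\lesssim\frac G{ny^2},\qquad G=(1+e_1)\varrho^3\mu^{-1-4\epsilon}.
\]
Integrating over $y$ gives $\E_1(\sqrt n\lambda_1)^q\lesssim G^{q/2}$. By Assumption \ref{A8}, H\"older's inequality and the choice of $\epsilon$, $\E[e_1G^{q/2}]<\infty$. This proves \eqref{key}.

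\emph{Step 3: linearity.} The function $\ddot l$ is bounded and continuous. Under $P_1$, Taylor's formula and the law of large numbers therefore give
\[
\mathcal L(b/\sqrt n)=b'\Sigma/\sqrt n+b'Hb/2+o_P(1),
\]
uniformly in bounded $b$. By (F5), $\sqrt n\,\widehat h=-H^{-1}\Sigma/\sqrt n+o_P(1)$. The delta method gives Assumption \ref{A3}(b) conditionally on $(O_1,e_1)$, and dominated convergence removes the conditioning.

Finally, $\sigma(O_1)^2=\dot\Lambda(a_1)^2R_1'H^{-1}R_1$. By \eqref{link}, $\sigma(O_1)/\bar V_1\lesssim\varrho\mu^{-1/2}$, which is in $L_q$ for $q<2$. Lemma \ref{L4} completes the proof. \qed

\section{Proof of Theorem 5}

Part (a) follows from Theorems \ref{T1} and \ref{T3}. Let $\alpha\ge1/4$, and put $\delta_i=\hV_i^{-\alpha}-V_i^{-\alpha}$ and $\phi_0=(2\pi)^{-1/2}$. Given the instruments, the two groups are independent, and their sizes satisfy $m/n\to1/2$ almost surely. Truncating the top rank changes one $\hV_i^{-\alpha}$ in each group by $O(1/n)$. This is negligible in all the sums below, so we take $\hV=j/m$.

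\emph{Step 1: the errors within a group.} Index the group by rank. R\'enyi's representation of order statistics gives $-\log V_{(j)}=\sum_{l=j}^mE_l/l$, with i.i.d.\ standard exponential variables $E_l$. Hence
\[
\delta_j=(m/j)^\alpha\{1-\exp(\alpha M_j+\alpha c_j)\},\qquad
M_j=\sum_{l=j}^m\frac{E_l-1}l,\qquad 0\le c_j\le\frac1j.
\]
For $0<\tau<1$ and $|z|\le\tau$, we have $\log\E\exp\{z(E_l-1)\}\le z^2/\{2(1-\tau)\}$. So $\E\exp(\tau\sqrt j|M_j|)$ is bounded uniformly in $j$ and $m$. Taking $\tau>2\alpha$ and expanding the exponential, we obtain
\begin{equation}\label{dj}
\E\delta_j^2\lesssim(m/j)^{2\alpha}/j,\qquad
\E|\delta_j+\alpha(m/j)^\alpha M_j|\lesssim(m/j)^\alpha/j.
\end{equation}
The first bound gives $\En\delta^2\to_P0$. It also gives $\En|\sqrt n\delta|^s=O_P(1)$ for $1<s<1/(\alpha+1/2)$. Since $D$ has moments of all orders, H\"older's inequality yields
\begin{equation}\label{first2}
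\En[(1+|D|)|\psi(\delta)|]=O_P(n^{-1/2}).
\end{equation}

\emph{Step 2: the leading sum at $\alpha=1/4$.} In this step and the next, let $\Sigma_m=\sum_j(m/j)^\alpha\psi(\delta_j)$ and $k=m^{2\alpha/(1+2\alpha)}$. Here $k=m^{1/3}$. Since $\psi$ is bounded, the terms with $j\le k$ sum to $O(m^{1/4}k^{3/4})=O(\sqrt m)$. For $j>k$, use \eqref{dj} and $|\psi(z)-\phi_0z|\lesssim z^2$. The resulting error has mean absolute value $\lesssim\sum_{j>k}(m/j)^{3/4}/j\lesssim\sqrt m$. Therefore
\[
\Sigma_m=-\frac{\phi_0\sqrt m}4\sum_{k<l\le m}a_l(E_l-1)+O_P(\sqrt m),\qquad
a_l=\frac1l\sum_{k<j\le l}j^{-1/2}.
\]
We have $a_l=2l^{-1/2}+O(\sqrt k/l)$. So $\max_la_l\to0$ and $\sum_la_l^2=(8/3)\log m+O(1)$. The Lindeberg theorem gives $\Sigma_m/\sqrt{m\log m}\to_dN(0,\phi_0^2/6)$.

\emph{Step 3: the leading sum for $\alpha>1/4$.} Note that $(m/j)^\alpha=\sqrt k\,(j/k)^{-\alpha}$. Fix $\eta\in(0,1)$. In $k^{-3/2}\Sigma_m$, the terms with $j<\eta k$ sum to $O(\eta^{1-\alpha})$. By \eqref{dj}, the terms with $j>k/\eta$ have total mean absolute value $O(\eta^{2\alpha-1/2})$. The same bounds hold for the corresponding parts of the integral $\Xi$.

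By the second bound in \eqref{dj}, the remaining terms equal
\[
-\frac1k\sum_{\eta k\le j\le k/\eta}(j/k)^{-\alpha}\,\psi\big(\alpha(j/k)^{-\alpha}\sqrt kM_j\big)+O_P(k^{-1/2}).
\]
The process $t\mapsto\sqrt kM_{\lceil kt\rceil}$ has independent increments, and its variance tends to $1/t$. By the invariance principle, it converges weakly to $\mathbb W(1/t)$ on $[\eta,1/\eta]$. Letting $m\to\infty$ and then $\eta\to0$ gives $k^{-3/2}\Sigma_m\to_d-\Xi$.

The variable $\Xi$ is square integrable by Minkowski's inequality. Since $\psi$ is strictly increasing, its integrand is positively correlated with $\mathbb W(1)$ for every $t$. Hence $\mathrm{Cov}(\Xi,\mathbb W(1))>0$, and $\Xi$ is nondegenerate.

\emph{Step 4: the estimator.} Let $r_n=\sqrt{(\log n)/n}$ in case (b), and $r_n=n^{-(1-\alpha)/(1+2\alpha)}$ in case (c). Then $r_n\to0$ and $\sqrt nr_n\to\infty$. Since $\En\|\hX-X\|^2\to_P0$, the array $\|\hX\|^2$ is UI. Apply (F4) conditionally on the $O_i$, and then the mean value theorem and (F1). Uniformly in bounded $b$, this gives
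\begin{align*}
r_n^{-1}\En\big[\hX\{1(Y\le\hX'(\beta_0+r_nb))-1/2\}\big]
&=r_n^{-1}\En[\hX\psi(\delta+r_n\hX'b)]+o_P(1)\\
&=r_n^{-1}\En[\hX\psi(\delta)]+\phi_0\E[XX']b+o_P(1).
\end{align*}
By \eqref{first2}, the first two entries of $r_n^{-1}\En[\hX\psi(\delta)]$ tend to zero in probability. The third entry is $(\Sigma^{(0)}+\Sigma^{(1)})/(nr_n)$, where $\Sigma^{(z)}$ is the sum $\Sigma_m$ for the group $Z=z$. It is $O_P(1)$ by Steps 2 and 3. Integrating along the segment from $0$ to $b$ and applying (F5), we obtain
\[
r_n^{-1}(\widehat\beta-\beta_0)=-\frac{\Sigma^{(0)}+\Sigma^{(1)}}{\phi_0\,nr_n}\,\theta+o_P(1).
\]
Steps 2 and 3, with $m/n\to1/2$, now give the stated limits. \qed

\begin{thebibliography}{99}

\bibitem{} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4, 384--414.

\bibitem{} Blundell, R. and J. Powell (2007). Censored regression quantiles with endogenous regressors. \emph{Journal of Econometrics} 141, 65--83.

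\bibitem{} Breitung, J., A. Mayer and D. Wied (2024). Asymptotic properties of endogeneity corrections using nonlinear transformations. \emph{Econometrics Journal} 27. arXiv:2207.09246.

\bibitem{} Chen, S. (2018). Sequential estimation of censored quantile regression models. \emph{Journal of Econometrics} 207, 30--52.

\bibitem{} Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics} 29, 972--994.

\bibitem{} Chernozhukov, V., I. Fern\'andez-Val and A. Galichon (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.

\bibitem{} Chernozhukov, V., I. Fern\'andez-Val and A. Kowalski (2015). Quantile regression with censoring and endogeneity. \emph{Journal of Econometrics} 186, 201--221. arXiv:1104.4580.

\bibitem{} Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren and F. Vella (2024). Conditional rank-rank regression. arXiv:2407.06387.

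\bibitem{} Chernozhukov, V., I. Fern\'andez-Val and B. Melly (2013). Inference on counterfactual distributions. \emph{Econometrica} 81, 2205--2268.

\bibitem{} Chernozhukov, V., I. Fern\'andez-Val, W. Newey, S. Stouli and F. Vella (2020). Semiparametric estimation of structural functions in nonseparable triangular models. \emph{Quantitative Economics} 11, 503--533.

\bibitem{} Chernozhukov, V. and H. Hong (2002). Three-step censored quantile regression and extramarital affairs. \emph{Journal of the American Statistical Association} 97, 872--882.

\bibitem{} Gutenbrunner, C., J. Jure\v ckov\'a, R. Koenker and S. Portnoy (1993). Tests of linear hypotheses based on regression rank scores. \emph{Journal of Nonparametric Statistics} 2, 307--331.

\bibitem{} Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

\bibitem{} Imbens, G. and W. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.

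\bibitem{} Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. \emph{Journal of Multivariate Analysis} 100, 1816--1829.

\bibitem{} Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

\bibitem{} Lee, S. (2007). Endogeneity in quantile regression models: a control function approach. \emph{Journal of Econometrics} 141, 1131--1158.

\bibitem{} Ma, S. and M. Kosorok (2005). Robust semiparametric M-estimation and the weighted bootstrap. \emph{Journal of Multivariate Analysis} 96, 190--217.

\bibitem{} Newey, W. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.

\bibitem{} Powell, J. (1986). Censored regression quantiles. \emph{Journal of Econometrics} 32, 143--155.

\bibitem{} Ruymgaart, F., G. Shorack and W. van Zwet (1972). Asymptotic normality of nonparametric tests for independence. \emph{Annals of Mathematical Statistics} 43, 1122--1135.

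\bibitem{} Shukla, S., S. S. Dhar and Shalabh (2026). M-estimation in censored regression model under endogeneity. arXiv:2611.09539.

\bibitem{} van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{} Wang, X. (2026). Distributional effects in censored quantile regressions with endogeneity and heteroskedasticity. arXiv:2602.19279.

\end{thebibliography}

\end{document}
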